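# The Least-Index Criss-Cross Method Takes $\binom nd-\Theta(n^{d-2})$ Pivots in the Worst Case for Fixed $d\ge 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear programs with $n$ inequalities in $\mathbb R^d$, we show that the worst-case number of pivots of the least-index criss-cross method is exactly $\binom nd-1$ when $1\le d\le 3$, and $\binom nd-\Theta(n^{d-2})$ for each fixed $d\ge4$. For all $n>d\ge1$, there is a program on which the method visits more than five sixths of the $\binom nd$ vertices of a simple arrangement.

## 1 Introduction

How much of a hyperplane arrangement can the *least-index criss-cross method* be forced to see before it stops? Let $C(d,n)$ be the largest number of pivots it makes on a linear program with $n$ inequalities in dimension $d$. Avis asked for this number in 2002 (see [3]). No set of $d$ hyperplanes is used twice, so
$$C(d,n)\le\binom nd-1. \tag{1}$$

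The first exponential lower bounds came from variants of the Klee–Minty cubes. One follows from the analysis of Bland's rule by Avis and Chvátal [1] in 1978. In 1990 Roos [10] gave a nondegenerate example, which shows that
$$C(d,2d)\ge 2^d-1.$$
(The exponent appears as $2d$ in [3], which would contradict (1).) In 2004 Fukuda and Kaluzny [3] used deformed products of arrangements to prove that
$$C(d,n)=\Theta(n^d)\quad\text{for fixed } d.$$
Their examples attain (1) for $d\le2$. For larger $d$ their bound has the form $(cn/d)^d$ with $c<\sqrt2$, and differs from (1) by a factor exponential in $d$. We know of no later improvement of either side.

We reduce this factor to $6/5$ in all dimensions at once. We also determine the order of the difference
$$\Delta(d,n)=\binom nd-1-C(d,n).$$
Throughout, $\binom mk=0$ whenever $m<k$.

**Theorem 1 (Main Theorem).** *Let $n>d\ge1$ and $r=\min(d,n-d)$. Then $\Delta(d,n)<\frac16\binom nd$. If $r\le3$, then $\Delta(d,n)=0$. If $r\ge4$, then*
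$$\frac1{96}\binom{n-62}{r-2}\le\Delta(d,n)\le\binom{n-2}{r-2}. \tag{2}$$

In particular,
$$C(d,n)=\binom nd-\Theta(n^{d-2})\quad\text{for fixed }d\ge4,\qquad\text{and}\qquad C(d,2d)=\Theta\bigl(4^d/\sqrt d\,\bigr).$$
The long paths occur on feasible, bounded, nondegenerate programs. The left inequality of (2) holds for all programs, degenerate or not. The monotone upper bound problem for the simplex method shows a similar split: the obvious bound is attained in dimension at most four, but not in general (see Pfeifle and Ziegler [9]).

Our examples are cyclic arrangements [14] with a lexicographic objective function. The method acts on them by rewriting binary words, in a way that resembles the revolving-door Gray code for combinations [12]. Binary words were used earlier by Morris [8] and by Savani and von Stengel [11] to analyse long Lemke paths on duals of cyclic polytopes. Our upper bound on $C(d,n)$ starts from the standard finiteness argument for the method [4, 5].

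Section 2 fixes notation, and Section 3 describes the recursive structure of a criss-cross path. Section 4 contains the examples. Section 5 shows that every path must miss many bases.

## 2 Preliminaries

### 2.1 Linear Programming

Write $[k]=\{1,\dots,k\}$. A *program* consists of affine functions $f,x_1,\dots,x_n$ on a real affine space of dimension $d$, and asks to
$$\text{minimize } f\quad\text{subject to}\quad x_1\ge0,\ \dots,\ x_n\ge0.$$
We denote the linear parts of $f,x_1,\dots,x_n$ by $v_0,v_1,\dots,v_n$.

**Definition 1 (Bases).** A $d$-set $N\subseteq[n]$ is a *basis* if the $v_j$, $j\in N$, are linearly independent. Its *vertex* is the point where $x_j=0$ for all $j\in N$. Its *dictionary* is the system of identities
$$x_i=b_i+\sum_{j\in N}a_{ij}x_j\quad(i\notin N),\qquad f=f_N+\sum_{j\in N}c_jx_j .$$

Thus a basis lists tight constraints, the nonbasic variables in the terminology of [2]. In a degenerate program, several bases may have the same vertex.

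**Definition 2 (Infeasible Indices).** An index $i\notin N$ is *infeasible* at $N$ if $b_i<0$. An index $j\in N$ is *infeasible* at $N$ if $c_j<0$. A basis with no infeasible index is *optimal*.

### 2.2 Cyclic Arrangements

Consider the $d$-dimensional affine space of real polynomials $q(\xi)$ of degree $d$ with leading coefficient $(-1)^d$. The *cyclic arrangement* is given by the functions
$$x_i(q)=q(i),\qquad i\in[n].$$
The following sign rule is classical; it underlies Gale's evenness condition [6].

**Proposition 1.** *In the cyclic arrangement every $d$-set $N$ is a basis, and all $b_i$ and $a_{ij}$ are nonzero. Moreover:*

- *$b_i<0$ if and only if an odd number of elements of $N$ are smaller than $i$;*
- *$a_{ij}<0$ if and only if an odd number of elements of $N$ lie strictly between $i$ and $j$.*

*Proof.* The vertex of $N$ is $q_N(\xi)=\prod_{j\in N}(j-\xi)$. Lagrange interpolation of $q-q_N$ on $N$ gives
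$$b_i=\prod_{j\in N}(j-i),\qquad a_{ij}=\prod_{h\in N\setminus\{j\}}\frac{i-h}{j-h}.$$
Count the negative factors. ∎

## 3 Criss-Cross Methods

### 3.1 The Least-Index Criss-Cross Method

The method is due to Terlaky [13] and, independently, Wang [15]. We use its usual dictionary form [5].

**Algorithm 1 (The Least-Index Criss-Cross Method).** At a basis $N$ that is not optimal, let $p$ be the least infeasible index.

- *Type I.* If $p\notin N$, its *partner* is the least $j\in N$ with $a_{pj}>0$. Pivot to $N-j+p$.
- *Type II.* If $p\in N$, its *partner* is the least $i\notin N$ with $a_{ip}<0$. Pivot to $N-p+i$.

Stop when the basis is optimal or $p$ has no partner.

A *path* is a finite sequence of bases in which each is obtained from the previous one by Algorithm 1. It need not continue until the method stops. The maximum $C(d,n)$ is taken over all programs and all starting bases.

**Proposition 2.** *$C(d,n)=C(n-d,n)$ for $n>d\ge1$.*

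*Proof.* The dual program has dimension $n-d$, and its bases are the complements of the original ones. Its dictionaries arise by replacing $(b,a,c)$ with $(c,-a^{T},b)$ (see [2]). This preserves infeasible indices and partners, and interchanges the two types of pivot. ∎

We record what the choice of the least partner implies. For a type I pivot with partner $j$,
$$a_{pj}x_j=-b_p+x_p-\sum_{h\in N-j}a_{ph}x_h,\qquad a_{pj}>0,\quad -b_p>0,\quad -a_{ph}\ge0\ \ (h<j). \tag{3}$$
For a type II pivot with partner $i$, the *edge direction* $y$ is defined by $v_p(y)=1$ and $v_h(y)=0$ for $h\in N-p$. It satisfies
$$v_0(y)<0,\qquad v_i(y)<0,\qquad v_h(y)\ge0\ \ (1\le h<i). \tag{4}$$

**Definition 3 (Ascents and Descents).** The *level* of a pivot is the larger of the two indices exchanged. The pivot is an *ascent* if this index enters the basis, and a *descent* if it leaves. It is *direct* if this index is the least infeasible index, and *indirect* if it is the partner.

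Direct ascents and indirect descents have type I. Direct descents and indirect ascents have type II.

### 3.2 Blocks of an Arrangement

**Definition 4 (Blocks).** For $0\le k\le n$ and $S\subseteq[n]\setminus[k]$, the *block* $B(k,S)$ is the family of all $d$-sets $N$ with $N\setminus[k]=S$. We write $B_k(N)=B(k,N\setminus[k])$. A block is *complete* for a path if the path visits all its members.

A block that contains a basis has a *subprogram*: minimize $f$ on the flat $F_S=\{x_s=0\text{ for }s\in S\}$ subject to $x_1,\dots,x_k\ge0$. Its dictionaries are obtained by deleting the rows and columns with index above $k$. Hence a stretch of a path inside the block becomes, after $S$ is removed from each basis, a path of the subprogram.

**Definition 5 (Implied Indices).** An index $k$ is *implied over* $S$ if both of the following hold.

1. $x_k\ge0$ at every minimizer of $f$ on $\{z\in F_S: x_i(z)\ge0\text{ for }i<k\}$.
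2. $v_k(y)\ge0$ for every direction $y$ parallel to $F_S$ with $v_0(y)<0$ and $v_i(y)\ge0$ for $1\le i<k$.

The next two lemmas restate the usual proof of finiteness [4, 5].

**Lemma 1.** *Let $N$ be a basis and $S=N\setminus[k]$.*

*(a) Suppose $k$ is the least infeasible index at $N$. If $k\in N$, then $k$ is implied over $S$. If $k\notin N$, then condition 1 fails at the vertex of $N$.*

*(b) If the pivot from $N$ is a descent of level $k$, then $k$ is implied over $S$. If it is an ascent of level $k$, then $k$ is not implied over $S$.*

*Proof.* (a) The vertex $z$ of $N$ satisfies $x_i(z)\ge0$ for $i<k$, and $c_j\ge0$ for all $j\in N$ below $k$. If $k\notin N$, then $z$ is a minimizer as in condition 1, and $x_k(z)<0$. If $k\in N$, then on $F_S$
$$|c_k|\,x_k=f(z)-f+\sum_{j\in N,\ j<k}c_jx_j .$$
This gives both conditions, because a minimizer has $f\le f(z)$.

(b) Direct pivots are covered by (a). For an indirect descent, (3) gives
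$$x_k=\alpha+\sum_{i<k}\lambda_ix_i\ \text{ on }F_S,\qquad \alpha>0,\quad\lambda_i\ge0, \tag{5}$$
and both conditions follow. For an indirect ascent, the edge direction violates condition 2, by (4). ∎

**Lemma 2.** *A path makes at most one pivot of level $k$ inside a block $B(k,S)$. The bases it visits in any block are consecutive, and no basis is repeated.*

*Proof.* By Lemma 1, a block $B(k,S)$ cannot contain both an ascent and a descent of level $k$. Suppose the path leaves $B(k,S)$ and returns, and let $m>k$ be the highest level used in between. Then there are both an ascent and a descent of level $m$ in one block $B(m,S')$, which is impossible. So the bases in a block are consecutive, and two pivots of level $k$ in $B(k,S)$ would include an ascent and a descent. Taking $k=0$ gives the last assertion. ∎

**Definition 6 (Slices).** *Slice $j$* is the block $B(j-1,\{j\})$ of all $d$-sets with largest element $j$. The index $j$ *rises* if the path makes an ascent of level $j$ in $B(j,\emptyset)$, and *falls* if it makes a descent of level $j$ there.

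The blocks $B(j,\emptyset)$ are nested, so Lemma 2 has the following consequence.

**Corollary 1.** *Along a path, $\max N$ first weakly decreases and then weakly increases. The path visits the falling slices in decreasing order, then the lowest visited slice, and then the rising slices in increasing order.*

Completeness restricts the smaller index of a pivot.

**Lemma 3 (The Smaller Index).** *Let $N\to N'$ be a pivot of a path, exchanging the indices $j<k$.*

*(a) If the pivot is direct, the path makes no pivot of level $j$ in $B_j(N')$. If this block is also complete, then $j=\min N$ for an ascent, and $[j]\subseteq N'$ for a descent.*

*(b) If the pivot is an indirect descent and $B_j(N)$ is complete, then $j<\min N$.*

*(c) If the pivot is a direct ascent, then $x_j>0$ at the vertex of $N'$.*

*Proof.* (a) and (c). By Lemma 2, $N'$ is the first basis of the path in $B_j(N')$. Put $S=N'\setminus[j]$.

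For a direct ascent we have $k\in S$. So (3) expresses $x_j$ on $F_S$ as a positive constant plus a nonnegative combination of the $x_h$ with $h\in N'$ and $h<j$. This proves (c), and shows that $j$ is implied over $S$. Hence $j$, which is not in $N'$, cannot enter inside the block.

For a direct descent, the edge direction is parallel to $F_S$, and (4) shows that $j$ is not implied over $S$. Hence $j$, which is in $N'$, cannot leave inside the block.

If the block is complete, then either all its members contain $j$ or none does. So $N'\cap[j]$ is $[j]$ or empty, which gives the remaining assertions.

(b) Here $j\notin N$ is the least infeasible index, so $j$ is not implied over $N\setminus[j]$. Thus there is no descent of level $j$ in $B_j(N)$. Since $N$ is the last basis visited in this block, no visited member contains $j$. Completeness forces $N\cap[j]=\emptyset$. ∎

## 4 The Construction

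Fix $n>d\ge1$. On the cyclic arrangement take the objective function
$$f=\sum_{i=1}^n\varepsilon^ix_i,\qquad \varepsilon>0\text{ sufficiently small}. \tag{6}$$
The program is feasible, since a large constant can be added to $q$. It is bounded, since $f\ge0$ at feasible points. At a basis $N$ we have $c_j=\varepsilon^j+\sum_{i\notin N}\varepsilon^ia_{ij}$. So if $g$ is the least index outside $N$, then
$$c_j>0\ \text{ for }j<g,\qquad \operatorname{sign}c_j=\operatorname{sign}a_{gj}\ \text{ for }j>g. \tag{7}$$

We write $N$ as a binary word of length $n$, with ones in the positions of $N$. Exponents denote repetition, and $\sigma$ denotes an arbitrary, possibly empty, suffix.

**Lemma 4.** *On this program the method makes the following pivots, where $l\ge1$:*

| Rule | From | To | Condition |
|---|---|---|---|
| R1 | $1^k0\,\sigma$ | $01^k\sigma$ | $k$ odd |
| R2 | $0^l10\,\sigma$ | $0^{l+1}1\,\sigma$ | |
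| R3 | $1^k0^l10\,\sigma$ | $01^{k-1}0^l11\,\sigma$ | $k\ge2$ even |
| R4 | $1^k0^l11\,\sigma$ | $1^{k+1}0^{l-1}10\,\sigma$ | $k\ge0$ even |

*The remaining words, $1^k0^l$ and $1^k0^l1$ with $k$ even, are optimal.*

*Proof.* We use Proposition 1 and (7). Let the word begin with exactly $k$ ones, so that $g=k+1$. The first $k$ indices are not infeasible.

If $k$ is odd, then $k+1$ is infeasible. Its partner is $1$, because $k-1$ ones lie between them. This is R1.

Let $k$ be even. Neither the next run of $l$ zeros nor the one after it is infeasible. If the word continues, the index $p=k+l+2$ is infeasible:

- If $p\notin N$, it is preceded by $k+1$ ones. Its partner is $\min N$, since $k$ ones lie between them. This is R2 or R3.
- If $p\in N$, a single one lies between $g$ and $p$, so $a_{gp}<0$. Its partner is $g$. This is R4. ∎

**Definition 7 (Good Words).** A word is *bad* if it has the form $1^k0^l11\sigma$ with $k$ odd and $l\ge1$. Otherwise it is *good*.

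**Theorem 2.** *Start the method at $w_0=1^d0^{n-d}$ if $d$ is odd, and at $w_0=1^{d-1}0^{n-d}1$ if $d$ is even. Then it visits every good word. Consequently*
$$\Delta(d,n)\le U(d,n):=\sum_{1\le i<d/2}\binom{n-2i-1}{d-2i}. \tag{8}$$

*Proof.* We give a good predecessor for every good word $w\ne w_0$. In the table, $l\ge1$, and $\sigma'$ is a suffix that is empty or begins with $0$.

| Word $w$ | Condition | Predecessor | Rule |
|---|---|---|---|
| $1^k0\,\sigma$ | $k\ge2$ even | $1^{k-2}011\,\sigma$ | R4 |
| $1^k0^l10\,\sigma$ | $k$ odd | $1^{k-1}0^{l+1}11\,\sigma$ | R4 |
| $0^{l+1}1\,\sigma$ | | $0^l10\,\sigma$ | R2 |
| $01^k0^l11\,\sigma$ | $k$ odd | $1^{k+1}0^l10\,\sigma$ | R3 |
| $01^k\sigma'$ | $k$ odd, not in the previous row | $1^k0\,\sigma'$ | R1 |
| $01^k\sigma'$ | $k\ge2$ even | $1^{k-1}01\,\sigma'$ | R1 |

The first four predecessors begin with an even number of ones, so they are good. The last two are good by the conditions on $\sigma'$. The only good words not listed are $1^k0^l$ and $1^k0^l1$ with $k$ odd, and $w_0$ is the only such word of length $n$ with $d$ ones.

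The method does not cycle, by Lemma 2. So following predecessors from any good word ends at $w_0$, and that word lies on the path from $w_0$.

It remains to count the bad words. For $k=2i-1$, map $1^k0^l11\sigma$ to $0^{l-1}1\sigma$. When $2i<d$, this is a bijection onto the words of length $n-2i-1$ with $d-2i$ ones. When $2i\ge d$, there are no such bad words. ∎

**Lemma 5.** *If $d\ge3$ and $n\ge2d$, then $U(d,n)\le\binom{n-2}{d-2}$ and $U(d,n)<\frac16\binom nd$.*

*Proof.* The $i$th term of (8) is also the number of words that begin with $1^{2i}0$. All these words begin with $11$, which gives the first bound.

The first term, divided by $\binom nd$, equals
$$\frac{d(d-1)(n-d)}{n(n-1)(n-2)}\le\frac d{4(2d-1)},$$
because the left side decreases in $n$ for $n\ge2d$. The ratio of the $(i+1)$st term to the $i$th is
$$\frac{(d-2i)(d-2i-1)}{(n-2i-1)(n-2i-2)}\le\frac{(d-2)(d-3)}{(n-3)(n-4)}\le\frac{d-3}{2(2d-3)}.$$
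Summing the geometric series gives
$$\frac{U(d,n)}{\binom nd}\le\frac{d}{4(2d-1)}\cdot\frac{2(2d-3)}{3(d-1)}=\frac16\cdot\frac{2d^2-3d}{2d^2-3d+1}<\frac16.\qquad∎$$

For $d\le2$ the sum (8) is empty, and we recover the paths of [3, Lemmas 2 and 4]. In dimension three, a change of objective function brings in the bad words as well.

**Theorem 3.** *$C(3,n)=\binom n3-1$ for all $n\ge4$.*

*Proof.* On the cyclic arrangement take $f=x_1+\varepsilon x_n+\sum_{i=2}^{n-1}\varepsilon^ix_i$, with $\varepsilon>0$ small.

If $1\notin N$, then $c_j$ has the sign of $a_{1j}$, as in (7). If $1\in N$, then $c_1>0$. So the pivots of Lemma 4 are unchanged unless $N=\{1,2,k\}$. They take the path through slice $k$ by the steps
$$\{i,j,k\}\to\{i+1,j,k\}\ \ (i+1<j<k),\qquad \{j-1,j,k\}\to\{1,j-1,k\}\ \ (3\le j<k).$$
These lead from $\{1,k-1,k\}$ to $\{1,2,k\}$ through every member of the slice.

At $\{1,2,k\}$ with $k<n$, the coefficient $c_2$ has the sign of $a_{n2}$, which is negative. So $2$ is the least infeasible index. Its partner is $k+1$, and the next basis is $\{1,k,k+1\}$. At $\{1,2,n\}$ all $b_i$ and $c_j$ are positive. Hence the path from $\{1,2,3\}$ visits every basis and ends at the optimum. ∎

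**Example 1.** For $d=3$ and $n=5$, the path of Theorem 2 is
$$123,\ 234,\ 124,\ 245,\ 345,\ 135,\ 235,\ 125.$$
The path of Theorem 3 is
$$123,\ 134,\ 234,\ 124,\ 145,\ 245,\ 345,\ 135,\ 235,\ 125.$$

**Remark 1.** All dictionary entries in these programs are nonzero, so the programs and their duals are nondegenerate. For $d\ge2$, no inequality of the cyclic arrangement is redundant. Indeed, each index lies in a basis formed by $d$ consecutive indices ($d$ even), or by $n$ and $d-1$ consecutive indices ($d$ odd). These bases have feasible vertices.

## 5 The Obstruction

We now consider arbitrary programs. We study paths in dimensions one, two, three and four in turn, applying each result to the slices in the next dimension. A $d$-set is *missed* if the path does not visit it. This includes the $d$-sets that are not bases.

**Lemma 6 (Dimension One).** *Consider a path in a one-dimensional program with $k$ inequalities.*

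*(a) After an ascent to $\{h\}$, we have $x_h\ge0$ at all later vertices.*

*(b) If $k\ge4$ and nothing is missed, the last pivot is an ascent of level at least $k-2$.*

*Proof.* By Corollary 1, all descents precede all ascents.

(a) An ascent $\{i\}\to\{h\}$ has $c_i\ge0$ and $a_{hi}>0$ if it is direct, and $c_i<0$ and $a_{hi}<0$ if it is indirect. In both cases the new coefficient $c_h=c_i/a_{hi}$ is nonnegative. So the next pivot, to $\{h'\}$ say, is a direct ascent. Thus $x_{h'}=b+ax_h$ with $b<0<a$, and $x_{h'}\ge0$ implies $x_h>0$. Induction gives the claim.

(b) By Lemma 3(a), a direct descent is not followed by another descent. Suppose $\{i\}\to\{h\}\to\{g\}$ are two indirect descents. At $\{i\}$ we have $x_g\ge0>x_h$, and at $\{h\}$ we have $x_g<0=x_h$. Hence $a_{gh}<0$, so $h$ is not a partner of $g$, a contradiction.

There are therefore at most two descents, and one of $k-2$, $k-1$, $k$ rises. The claim follows from Corollary 1. ∎

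**Lemma 7 (Dimension Two).** *Consider a path in a two-dimensional program that misses nothing. Suppose it starts at $\{h,e\}$, where $h<e$ and $e\ge9$, and that all its ascents of level at least $e-5$ are direct. Then:*

*(a) the path ends at $\{1,2\}$;*

*(b) if $h=2$, then $x_1<0$ at the starting vertex.*

*Proof.* All blocks are complete. We call slice $j$ *line $j$*. The path descends from line $e$ to line $2$. By Lemma 3, a descent that leaves line $j$ from $\{u,j\}$, where $2\le u<j$, leads to a basis $\{g,u\}$ with $g<u$. Moreover $g=1$ if the descent is direct.

*Step 1: the path descends to $\{1,m\}$ for some $m\ge e-6$.* By Lemma 6(b), the first two descents between lines are
$$\{u,e\}\to\{g,u\},\qquad\{u',u\}\to\{g',u'\},$$
where $u\ge e-3$ and $u'\ge u-3$. Suppose both are indirect. Then (3) gives
$$x_e=\alpha+\lambda x_g+\mu x_u,\qquad x_u=\alpha'+\lambda'x_{g'}+\mu'x_{u'},$$
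with $\alpha,\alpha'>0$ and the other coefficients nonnegative. So $x_e>0$ wherever $x_1,\dots,x_{u-1}\ge0$.

But the last pivot on line $e$ is an ascent of level $u$, and it is direct by hypothesis. It starts at a vertex with $x_e=0$ and $x_1,\dots,x_{u-1}\ge0$, a contradiction. So one of the two descents is direct, and we may take $m=u$ or $m=u'$. Note that $m\ge3$.

*Step 2: the path then traverses the lines $m,m-1,\dots,3$ and makes the pivot $\{2,3\}\to\{1,2\}$.* Line $m$ starts at its lowest member. By Corollary 1 it is traversed in the order $\{1,m\},\dots,\{m-1,m\}$. At the last of these bases, $x_2,\dots,x_{m-1}\ge0$ by Lemma 6(a). Hence the descent that follows brings in the index $1$, whether it is direct or indirect. It leads to $\{1,m-1\}$, and we repeat the argument.

*Step 3: no line $j\ge4$ starts at $\{2,j\}$ with $x_1\ge0$.* Otherwise, by Corollary 1, that line begins
$$\{2,j\}\to\{1,j\}\to\{3,j\}.$$
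The first pivot is direct, since $x_1\ge0$. Its edge direction $y$ satisfies $v_2(y)=1$, $v_0(y)<0$ and $v_1(y)<0$. At the vertex $z$ of $\{1,j\}$ we therefore have $x_2(z)\ge0$ and $c_1>0$. So the second pivot is also direct, which gives $x_3(z)<0$ and $a_{31}>0$. In particular $v_3(y)<0$.

Now consider the pivot $\{2,3\}\to\{1,2\}$ from Step 2. If it is direct, then $v_0=c_2v_2+c_3v_3$ with $c_2\ge0>c_3$, and so $v_0(y)>0$. If it is indirect, then (5) gives $x_3(z)>0$. Both conclusions are false.

Step 3 with $j=e$ proves (b). For (a), a pivot from $\{1,2\}$ would be an ascent to a line not yet visited, and so would have level $j>m$. It would be direct, as $j\ge e-5$. By Lemma 3 it would lead to $\{2,j\}$ with $x_1>0$, contrary to Step 3. ∎

**Lemma 8 (Dimension Three).** *Consider a path in a three-dimensional program. Suppose that all its ascents of level at least $\tau$ are direct, where $\tau\ge4$. If $\tau+6\le k\le n-5$, then one of the slices $k,\dots,k+5$ is not complete.*

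*Proof.* Suppose all six are complete. Lemma 7 applies to each of them whose first basis has second largest element at least $k-1$.

Each of $k+1,\dots,k+5$ rises or falls, so three of them do the same. Let $k_1,k_2,k_3$ be the first three of this kind along the path. By Corollary 1, these slices are visited one immediately after another.

*Case 1: they rise.* The ascents into slices $k_2$ and $k_3$ are direct. By Lemma 3(a), each removes the least element of the basis. So the first basis of slice $k_2$ contains $k_1$, and by Lemma 7(a) this slice ends at $\{1,2,k_2\}$. Then slice $k_3$ starts at $\{2,k_2,k_3\}$, where $x_1>0$ by Lemma 3(c). This contradicts Lemma 7(b).

*Case 2: they fall.* For $i=1,2$, the index that enters in the descent from slice $k_i$ is not $k_{i+1}$. For a direct descent this follows from Lemma 3(a), since $k_{i+1}$ falls. For an indirect descent it follows from Lemma 3(b). Hence the last basis of slice $k_i$ already has second largest element $k_{i+1}$.

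For $i=1$, write this basis as $\{u,k_2,k_1\}$. It is the last basis visited in the complete one-dimensional block $B(k_2-1,\{k_2,k_1\})$. Lemma 6(b) gives $u\ge k_2-3\ge k-1$. The first basis of slice $k_2$ contains $u$, so by Lemma 7(a) this slice ends at $\{1,2,k_2\}$. But its last basis contains $k_3>2$, a contradiction. ∎

The path of Theorem 3 escapes Lemma 8 because it passes between slices by indirect ascents. We show next that the slices of a four-dimensional program cannot all do this, unless the path misses a large block.

In a four-dimensional program, let *plane* $(k,l)$, for $k<l$, be the block $B(k-1,\{k,l\})$. Define the nested convex cones
$$K_m=\{y:\ v_0(y)<0,\ \ v_i(y)\ge0\text{ for }1\le i\le m\}.$$

**Definition 8 (Safe Pairs).** A pair $k<l$ is *safe* if no $y\in K_{k-1}$ satisfies $v_k(y)<0$ and $v_l(y)=0$.

If $(k,l)$ is safe, then (4) shows that every ascent of level $k$ inside slice $l$ is direct.

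**Lemma 9 (Dimension Four).** *Let $t=\lfloor n/4\rfloor\ge16$. Suppose a path in a four-dimensional program meets every plane $(k,l)$ with $t\le k<l\le n$. Then $[t+2,n]$ contains an interval of at least $t-3$ integers in which all pairs are safe.*

*Proof.* Every slice $l\ge t+1$ is visited, so every $l\ge t+2$ rises or falls.

If $K_{3t}=\emptyset$, all pairs in $[3t+1,4t]$ are safe. If every index in $[2t+1,3t]$ falls, then each is implied over $\emptyset$, and all pairs in this interval are safe. So we may assume that some $m\in[2t+1,3t]$ rises and that $K_m\neq\emptyset$. We prove that all pairs in $[t+2,m-3]$ are safe.

By Lemma 1(a), a direct ascent of level $k$ in $B(k,S)$ starts at a minimizer of $f$. It therefore cannot occur if $K_{k-1}$ contains a direction parallel to $F_S$. In particular, if $l\le m$ rises, it does so by an indirect ascent. The edge direction $y_l$ of that ascent satisfies
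$$y_l\in K_{l-1},\qquad v_l(y_l)<0. \tag{9}$$

*Step 1: every index in $[t+2,m]$ rises.* Suppose that $l\in[t+3,m]$ rises and $l-1$ falls. The last basis visited in $B(l-1,\emptyset)$ does not contain $l-1$, and hence neither does the first basis of slice $l$. Plane $(l-1,l)$ is visited, so there is an ascent of level $l-1$ in $B(l-1,\{l\})$.

This ascent is not indirect, because $l-1$ is implied over $\emptyset$. On the other hand, the segment from $y_l$ to a point of $K_l$ contains some $y\in K_{l-1}$ with $v_l(y)=0$. So the ascent is not direct either, a contradiction. Downward induction from $m$ completes the step.

*Step 2: for $l\in[t+3,m]$,*
$$z\in K_l\ \text{ and }\ v_{l-1}(z)=0\quad\Longrightarrow\quad v_l(z)=0. \tag{10}$$
Since $l-1$ rises, it belongs to the last basis visited in $B(l-1,\emptyset)$, and it is not implied over $\emptyset$. By Lemma 1(a), it is not the least infeasible index at that basis. So it stays in the basis during the indirect ascent into slice $l$, and $v_{l-1}(y_l)=0$.

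Plane $(l-2,l)$ is visited, so there is then a descent of level $l-1$ in $B(l-1,\{l\})$. By Lemma 1(b), the pair $(l-1,l)$ is safe.

Suppose $z\in K_l$ has $v_{l-1}(z)=0<v_l(z)$. By (9) we can choose $\alpha,\beta\ge0$ so that $y=y_{l-1}+\alpha z+\beta y_l$ has $v_l(y)=0$. Then $y\in K_{l-2}$ and $v_{l-1}(y)<0$. This contradicts safety and proves (10).

*Step 3: for $l\in[t+2,m-3]$, some $w\in K_l$ has $v_l(w)>0$.* Otherwise (10) shows that $v_j$ vanishes on $K_j$ for $j=l,\dots,l+3$. By (9), $v_j$ does not vanish on all of $K_{j-1}$. The linear spans of $K_{l-1},\dots,K_{l+3}$ then form a strictly decreasing chain of five subspaces of $\mathbb R^4$. The last is nonzero, since $K_m$ is nonempty and does not contain $0$. This is impossible.

*Step 4: every pair $k<l$ in $[t+2,m-3]$ is safe.* Suppose $y\in K_{k-1}$ has $v_k(y)<0=v_l(y)$, and take $w$ from Step 3. The ray $\{w+sy:s\ge0\}$ stays in $K_{k-1}$, and $v_l$ is a positive constant on it. The ray leaves $K_l$, because $v_k(y)<0$.

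At its last point $z$ in $K_l$, we have $v_j(z)=0$ for some $j$ with $k\le j<l$. Repeated use of (10) gives $v_l(z)=0$, a contradiction. ∎

**Theorem 4.** *For $n>d\ge4$, every path misses at least $\frac1{96}\binom{n-62}{d-2}$ of the $d$-subsets of $[n]$.*

*Proof.* First let $d=4$. We may assume $n\ge64$, since otherwise the bound is zero. Put $t=\lfloor n/4\rfloor$. We claim that at least $\frac16\binom{t-14}2$ sets are missed.

If some plane $(k,l)$ with $k\ge t$ is not visited, its $\binom{k-1}2$ members suffice. Otherwise let $J$ be the interval given by Lemma 9, and let $\tau=\min J$. For each $l\in J$, all ascents of level at least $\tau$ inside slice $l$ are direct. Apply Lemma 8 to the subprogram of that slice. Among the planes $(k,l)$ with $\tau+6\le k<l$, any six consecutive ones contain a missed set. So slice $l$ contains at least $(l-\tau-11)/6$ missed sets. Summing over $11\le l-\tau\le t-4$ proves the claim.

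Since $t\ge(n-3)/4$,
$$\frac16\binom{t-14}2\ge\frac{(n-59)(n-63)}{192}\ge\frac1{96}\binom{n-62}2 .$$

Now let $d\ge5$. Group the $d$-sets by the set $S$ of their $d-4$ largest elements. If $\min S=k+1$, the group is the four-dimensional block $B(k,S)$. There are $\binom{n-k-1}{d-5}$ such sets $S$.

Each of these blocks has at least $\frac1{96}\binom{k-62}2$ missed members. For a visited block this follows from Lemma 2 and the case $d=4$. For an unvisited block all $\binom k4$ members are missed. The total is therefore at least
$$\frac1{96}\sum_k\binom{k-62}2\binom{n-k-1}{d-5}=\frac1{96}\binom{n-62}{d-2}.\qquad∎$$

**Proof of Theorem 1 (Main Theorem).** By Proposition 2, we may assume $n\ge2d$, so that $r=d$. For $d\le2$, Theorem 2 gives $\Delta(d,n)=0$. For $d=3$, Theorem 3 gives the same. For $d\ge4$, the upper bounds on $\Delta(d,n)$ follow from Theorem 2 and Lemma 5, and the lower bound is Theorem 4. ∎

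**Remark 2.** The estimate (2) is uniform in the dimension. For $r\ge4$ and $n\ge240$,
$$\binom{n-62}{r-2}\Big/\binom{n-2}{r-2}=\prod_{i=0}^{59}\frac{n-r-i}{n-2-i}\ge4^{-60}.$$
In this range, then, $\Delta(d,n)/\binom nd=\Theta\bigl((r/n)^2\bigr)$ with absolute constants. In particular, $C(d,2d)/\binom{2d}d$ is bounded away from $1$ as $d\to\infty$.

## 6 Conclusion

The trivial bound $\binom nd-1$ is within a factor of about $6/5$ of the worst case of the least-index criss-cross method for all $n>d\ge1$. It is exact when $\min(d,n-d)\le3$. For fixed $d\ge4$, it exceeds the worst case by $\Theta(n^{d-2})$.

We have not determined the coefficient of $n^{d-2}$, and the constants in Theorem 4 were not optimized. It also remains open whether $C(d,2d)/\binom{2d}d$ converges, and whether the value $5/6$ can be raised. Kaluzny's thesis [7] gives further background on pivoting in arrangements.
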